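# Reusing one random projection for all losses in adaptive online learning

Claude

*Autonomous unpublished manuscript*

**Abstract** The ADA-DP method of Wan and Zhang builds its preconditioner from $\tau$ Gaussian projections of the data. Since the projections never see the losses, one draw can serve every loss sequence on the same data. We ask how many projections this requires. The known regret bound has an error term of order $T^{3/2}/\sqrt\tau$. We show that, for data of rank $r$, bounded iterates and the usual step size, the worst regret over all losses has order $\sqrt{rT}+T^{3/4}\sqrt{r/\tau}$, up to the fourth root of a logarithm. Thus about $\sqrt T$ projections are needed even in rank one, and no other projection with normalized columns does better. We also show that the iterates can diverge, with regret of order $T^{3/2}$, on a two-dimensional problem whose losses share a minimizer.

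**Keywords** Online learning · Adaptive methods · Random projection · Lower bounds

## 1 Introduction

Full-matrix adaptive subgradient methods precondition each step with the square root of a sum of outer products [5]. This matrix is expensive in high dimensions, so it is often replaced by a sketch. In ADA-DP, Wan and Zhang [17] sketch the data instead of the gradients, which makes the sketched vectors independent of the random projection.

This choice has a further consequence. The good event in their analysis involves only the data and the projection, so their bound holds for all loss sequences at once. One sequence of preconditioners can be shared by any number of tasks, even tasks whose labels are computed from earlier outputs. We call such a guarantee *uniform*.

However, their bound contains an error term of order $T^{3/2}/\sqrt\tau$. For fixed rank, it certifies $O(\sqrt T)$ regret only when $\tau$ is about $T^2$, although $O(r+\log T)$ projections already approximate the matrix in every round. This raises a question: *how many projections are needed for one draw to be good for all losses?*

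The answer is about $\sqrt T$, and the obstacle is the fluctuation of the preconditioner over time. In one dimension, the preconditioner behaves like a random walk with steps of size $\tau^{-1/2}$. The learner pays for each increase in proportion to its squared distance from the comparator, and the losses can change this distance by a constant in $\sqrt T$ rounds. There are $\sqrt T$ such windows, each worth about $T^{1/4}/\sqrt\tau$.

We turn this picture into upper and lower bounds that agree in the horizon, the rank, the sketch size and the step size. We then extend the lower bound to other projections and show that the same fluctuation can make the iterates diverge. The hard losses depend on the projection, as a uniform guarantee permits. For losses that cannot depend on future random vectors, we show that the error term disappears.

## 2 Related work

**Sketched adaptive methods** Krummenacher et al. [10] and Luo et al. [11] used sketches to accelerate second-order online learning. To our knowledge, Theorems 1 and 2 of [17] are the best published bounds for ADA-DP, and no lower bound was known.

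Later work turned to the deterministic frequent directions sketch [6,16], for which Yang et al. obtained dimension-free bounds [20,21]. These guarantees are automatically uniform, and the sketch is exact on rank-$r$ inputs with $r+1$ rows. Our results therefore separate the two sketches in terms of uniform regret: $r+1$ rows against $\sqrt T$.

**Non-monotone preconditioners** Analyses of variable metrics usually assume monotonicity or summable variation [4,5]. Reddi et al. [15] made Adam fail by aligning the losses with oscillations of its step size, and our lower bounds use this idea. Here the losses have no influence on the preconditioner.

Orabona and Pál [13] showed that unconstrained mirror descent can suffer $T^{3/2}$ regret on linear losses. In our divergence example, the unsketched method has regret $O(\sqrt T\log T)$.

**Robust sketching** Known attacks on sketches choose the input so as to make the sketch inaccurate [1,7,19]. Here the input is fixed in advance, and in Theorem 3 the sketch stays accurate throughout.

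**Techniques** Theorem 1 uses sequential chaining in the manner of Rakhlin et al. [14], with a covering built for the trajectories of ADA-DP. Theorem 2 uses summation by parts as in Young integration [22]. Theorem 4 uses Welch's bound [18].

## 3 Uniform regret of ADA-DP

This section states the results. All proofs are in Appendix A.

### 3.1 Problem setting

The data $x_1,\dots,x_T\in\mathbb R^d$ are fixed before the projection is drawn. A loss sequence is *admissible* if $f_t(\beta)=l_t(\beta^\top x_t)$ with each $l_t$ convex and 1-Lipschitz. The regret against $\beta^*$ is
$$R(T)=\sum_{t=1}^T\big(f_t(\beta_t)-f_t(\beta^*)\big).$$

**Algorithm 1** ADA-DP [17]

> **Input:** $\eta>0$, $\sigma>0$, $\tau$. Set $S_0=0$ and $\beta_1=0$.
>
> For $t=1,\dots,T$:
> 1. Receive $x_t$ and $g_t=\ell_tx_t$, where $\ell_t\in\partial l_t(\beta_t^\top x_t)$.
> 2. Draw $\mathbf r_t\sim\mathcal N(0,I_\tau/\tau)$ and set $S_t=S_{t-1}+\mathbf r_tx_t^\top$.
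> 3. Set $H_t=\sigma I+(S_t^\top S_t)^{1/2}$ and $\beta_{t+1}=\beta_t-\eta H_t^{-1}g_t$.

We write $\|\cdot\|$ for the Euclidean and spectral norms. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. Define
$$X_t=\sum_{i\le t}x_ix_i^\top,\qquad \mu_t=\sqrt{x_t^\top(\sigma^2I+X_t)^{-1}x_t},\qquad \Lambda=\sum_{t=1}^T\mu_t .$$
The matrix determinant lemma gives $\sum_t\mu_t^2\le\log\det(I+X_T/\sigma^2)$, so
$$\Lambda^2\le T\log\det(I+X_T/\sigma^2).\tag{1}$$

### 3.2 Upper bounds

We begin with low-rank data.

**Theorem 1** *Let $r=\operatorname{rank}X_T$, $0<\epsilon\le1/2$, $0<\delta<1$ and $\tau\ge C(r+\log(2T/\delta))/\epsilon^2$. With probability at least $1-\delta$, simultaneously for all admissible losses, all $\beta^*$ and all $D\ge\max_{t\le T}\|\beta_t-\beta^*\|$,*
$$R(T)\le\frac{\sigma\|\beta^*\|^2}{2\eta}+(1+2\epsilon)\Big(\frac{D^2}{2\eta}+\eta\Big)\operatorname{tr}X_T^{1/2}+Cr^{1/4}\sqrt{\frac{D^3\Lambda\operatorname{tr}X_T}{\eta\tau}}.$$
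*Suppose instead that $\beta^*$ and $D$ are fixed, and that a fixed strategy chooses $l_t$ using only $\mathbf r_1,\dots,\mathbf r_t$. Then, with probability at least $1-\delta$, the bound holds without its last term whenever $\max_{t\le T}\|\beta_t-\beta^*\|\le D$.*

**Remark** If $\|x_t\|\le1$, then $\operatorname{tr}X_T^{1/2}\le\sqrt{rT}$, and by (1) the last term is at most
$$C\sqrt{\frac{D^3r}{\eta\tau}}\;T^{3/4}\log^{1/4}(1+T/\sigma^2).$$
It replaces the term $\frac{\epsilon D^2}{2\eta}\sum_t\|X_t^{1/2}\|$ of [17, Theorem 1], which grows as $T^{3/2}$.

The exponent $3/4$ also holds for full-rank data.

**Theorem 2** *Let $\tilde r=\operatorname{tr}\big(X_T(\sigma^2I+X_T)^{-1}\big)$ and $\tau\ge C(\tilde r+\log(2T/\delta))$. With probability at least $1-\delta$, simultaneously for all admissible losses, all $\beta^*$ and all $D\ge\max_{t\le T}\|\beta_t-\beta^*\|$,*
$$R(T)\le\frac{\sigma\|\beta^*\|^2}{2\eta}+\frac{D^2}{\eta}\sqrt{\operatorname{tr}X_T}+\sqrt2\,\eta\operatorname{tr}X_T^{1/2}+4\sqrt{\frac{D^3\Lambda\operatorname{tr}X_T}{\eta}}.$$

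**Remark** By (1), $\Lambda^2\le T\tilde r\,(1+\log(1+\|X_T\|/\sigma^2))$. The last term replaces both error terms of [17, Theorem 2], which grow as $T^{3/2}$ and $T$.

### 3.3 Lower bounds

Theorem 1 is tight in every rank.

**Theorem 3** *There is an absolute constant $C_0$ with the following property. Suppose that*
$$T\ge C_0r^3,\quad \tau\ge C_0(r+\log T),\quad \sigma\le\sqrt{T/r},\quad \frac{C_0r}{\sqrt T}\le\frac\eta D\le\frac{\sqrt T}{C_0r}.$$
*Then there are data of rank $r$ with $\|x_t\|\le1$, depending only on $r$, $T$ and $\eta/D$, for which the following holds with probability at least $0.9$. Some admissible linear losses keep $\|\beta_t\|\le D$ for all $t$ and give, against $\beta^*=0$,*
$$R(T)\ge c\left[\Big(\frac{D^2}\eta+\eta\Big)\sqrt{rT}+\sqrt{\frac{D^3r}{\eta\tau}}\;T^{3/4}\right].$$
*These data satisfy $\Lambda\le C\sqrt{rT}$, so Theorem 1 matches this bound on them within a constant factor.*

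**Remark** For $\eta=D$, the uniform regret on these data has order
$$D\sqrt{rT}\,\big(1+T^{1/4}/\sqrt\tau\big).$$
For large $T$, the best step size in the stated range gives $D\sqrt r\,(\sqrt T+T^{2/3}\tau^{-1/3})$. In either case, the rate $D\sqrt{rT}$ is attained exactly when $\tau=\Omega(\sqrt T)$.

Projecting onto the ball of radius $D$ does not help, because the iterates never leave it. Some restriction on $\sigma$ is necessary, since the method becomes ordinary gradient descent as $\sigma\to\infty$ with $\eta/\sigma$ fixed.

The obstacle is not specific to Gaussian projections.

**Theorem 4** *Let $d=1$, $\eta=D$, $\sigma\le\sqrt T$ and $\tau\le c\sqrt T$. Run Algorithm 1 with any fixed vectors $\mathbf r_t\in\mathbb R^\tau$ satisfying $1/2\le\|\mathbf r_t\|\le2$, and let the $x_t$ be independent uniform signs. With probability at least $1/400$, some admissible linear losses keep $|\beta_t|\le D$ and give $R(T)\ge cDT^{3/4}/\sqrt\tau$ against $\beta^*=0$.*

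**Remark** By conditioning on the projection, this covers sign matrices, CountSketch and subsampled randomized Hadamard transforms.

### 3.4 Divergence with a common minimizer

Like the bounds of [17], Theorems 1 and 2 involve the distance of the iterates from $\beta^*$. One might expect this distance to stay small when $\beta^*$ minimizes every loss. The next theorem shows that it need not, for a weighted form of the regression loss in [17, Sect. 4.1].

**Theorem 5** *Let $x_t=(\cos t,\sin t)^\top$. Fix $\tau\ge2$, $\eta,\sigma>0$ and $\beta^*\ne0$, and consider the losses*
$$f_t(\beta)=\omega_t\,|\langle\beta-\beta^*,x_t\rangle|,\qquad \omega_t\in[0,1].$$
*If Algorithm 1 uses $X_t$ in place of $S_t^\top S_t$, then $R(T)=O(\sqrt T\log T)$ uniformly over the weights. With the sketch, almost surely there are weights for which*
$$\limsup_{T\to\infty}\frac{\|\beta_T\|}{\sqrt T}>0\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{R(T)}{T^{3/2}}>0 .$$

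**Remark** The labels here are noiseless. The adversary only chooses how much each example counts.

## 4 Conclusions and future work

For ADA-DP, $O(r+\log T)$ projections suffice against losses that do not anticipate the projection. Serving all losses with one draw takes about $\sqrt T$ projections. With a fixed number, the iterates can diverge on a noiseless problem.

Three gaps remain. Over worst-case data, the bounds differ by the fourth root of a logarithm. Theorem 2 does not determine the dependence on $\tau$ for full-rank data. Theorem 5 does not determine how fast $\tau$ must grow with $T$ to prevent divergence.

## A Theoretical analysis

Write $w_t=\beta_t-\beta^*$, $W_t=S_t^\top S_t$, $H_0=\sigma I$ and $|S|=(S^\top S)^{1/2}$. Let $\mathcal F_t$ be generated by $\mathbf r_1,\dots,\mathbf r_t$, and let $\mathbb E_t$ denote conditional expectation given $\mathcal F_t$. Negative powers of a singular matrix are taken on its range.

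### A.1 Supporting results

We use six known facts.

- **(F1)** [2] For matrices of equal size, $\||S|-|S'|\|_F\le\sqrt2\|S-S'\|_F$.
- **(F2)** [3] If $\xi$ is standard Gaussian and $F$ is $L$-Lipschitz, then $\mathbb Ee^{F(\xi)-\mathbb EF(\xi)}\le e^{L^2/2}$.
- **(F3)** (Sudakov; see [3]) If $y_1,\dots,y_N$ are $\rho$-separated, then $\mathbb E\max_i\langle\xi,y_i\rangle\ge c\rho\sqrt{\log N}$.
- **(F4)** [9] Let $\hat\Sigma$ be the empirical second moment of $\tau$ independent $\mathcal N(0,\Sigma)$ vectors, with $\|\Sigma\|\le1$. For $y\ge1$ and $z=(\operatorname{tr}\Sigma+y)/\tau$, we have $\|\hat\Sigma-\Sigma\|\le C(\sqrt z+z)$ with probability at least $1-e^{-y}$.
- **(F5)** [8] For an absolute $\kappa\in(0,1]$, every $\mathbb R^r$ has two orthonormal bases whose vectors $y_1,\dots,y_{2r}$ satisfy $\sum_i|\langle y_i,u\rangle|\ge\kappa\sqrt r\|u\|$ for all $u$.
- **(F6)** [12] A polynomial $Y$ of degree at most two in independent uniform signs satisfies $(\mathbb EY^2)^{1/2}\le9\,\mathbb E|Y|$.

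**Lemma 1** (cf. [5]) *For admissible losses,*
$$2\eta R(T)\le\sigma\|w_1\|^2-w_{T+1}^\top H_Tw_{T+1}+\sum_tw_t^\top(H_t-H_{t-1})w_t+\eta^2\sum_t\ell_t^2\,x_t^\top H_t^{-1}x_t,$$
*with equality for linear losses.*

This follows by expanding $w_{t+1}^\top H_tw_{t+1}$, summing over $t$ and using convexity.

**Lemma 2** *Let $\alpha\in\{0,\sigma^2\}$ and $0<\epsilon\le1/2$. Put $r_\alpha=r$ if $\alpha=0$, and $r_\alpha=\tilde r$ otherwise. If $\tau\ge C(r_\alpha+\log(2T/\delta))/\epsilon^2$, then with probability at least $1-\delta$, for all $t$ and all $p<q$,*
$$-\epsilon(\alpha I+X_t)\preceq W_t-X_t\preceq\epsilon(\alpha I+X_t),\tag{2}$$
$$\|H_q-H_p\|\le2\sqrt{\operatorname{tr}(X_q-X_p)},\tag{3}$$
$$\|H_t^{-1}x_t\|\le\sqrt2\,\mu_t,\qquad\sum_tx_t^\top H_t^{-1}x_t\le\frac{2\operatorname{tr}X_T^{1/2}}{\sqrt{1-\epsilon}}.\tag{4}$$

Next we split each increment into drift and noise:
$$H_t-H_{t-1}=B_t+Z_t,\qquad B_t=\mathbb E_{t-1}H_t-H_{t-1}.$$

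**Lemma 3** *For every symmetric $A$, we have $\mathbb E_{t-1}e^{\langle A,Z_t\rangle}\le e^{\|A\|_F^2\|x_t\|^2/\tau}$. Moreover,*
$$\|B_t\|\le\frac12\int_0^1x_t^\top(W_{t-1}+ux_tx_t^\top)^{-1/2}x_t\,du .$$

The main tool bounds the noise along all trajectories, including those that depend on the future.

**Lemma 4** *Let $Z_t\in\mathbb R^{r\times r}$ (symmetric) and $a_t\in\mathbb R^r$ be adapted processes. Suppose that, for deterministic $v_t$ and $L_t$,*
$$\|a_t\|\le L_t,\qquad \mathbb E_{t-1}e^{\langle A,Z_t\rangle}\le e^{v_t\|A\|_F^2}\quad\text{for all symmetric }A.$$
*Put $V=\sum_tv_t$ and $L=\sum_tL_t>0$. With probability at least $1-\delta$, for every $D>0$ and every sequence with $\|w_t\|\le D$ and $w_{t+1}-w_t\in[-1,1]a_t$,*
$$\Big|\sum_{t=1}^Tw_t^\top Z_tw_t\Big|\le C\sqrt V\Big(D^2\sqrt{r+\log(2/\delta)}+r^{1/4}D^{3/2}L^{1/2}\Big).$$

The last lemma says that the weights in Theorem 5 can turn $w_t$ while almost preserving its energy.

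**Lemma 5** *In the setting of Theorem 5, fix $M\ge1$. There is $C_M$ such that, for all sufficiently small $\theta>0$ and all $\gamma>0$, there are $b,c'>0$ with the following property for large $N$.*

*Suppose that $M^{-1}I\preceq A\preceq MI$ and that $\|H_t/\sqrt N-A\|\le\theta$ during $\lfloor\gamma N\rfloor$ consecutive rounds. Suppose that these rounds start from $w$ with $0<\|w\|\le b\sqrt N$. Then weights can be chosen so that the final vector $w'$ has any prescribed direction,*
$$\Big|\log\frac{w'^\top Aw'}{w^\top Aw}\Big|\le C_M\theta,$$
*and the total loss in these rounds is at least $c'\|w\|^2\sqrt N$.*

### A.2 Proof of Theorem 1

Assume $X_T\neq0$, since otherwise the regret is zero. Apply Lemma 2 with $\alpha=0$ and failure probability $\delta/2$. By (2),
$$W_{t-1}+ux_tx_t^\top\succeq(1-\epsilon)(X_{t-1}+ux_tx_t^\top),$$
and the two sides have the same range. Lemma 3 then gives
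$$\sum_t\|B_t\|\le\frac1{\sqrt{1-\epsilon}}\sum_t\big(\operatorname{tr}X_t^{1/2}-\operatorname{tr}X_{t-1}^{1/2}\big)\le(1+\epsilon)\operatorname{tr}X_T^{1/2}.\tag{5}$$

The matrices $Z_t$ are supported on the span of the data, and $H_t^{-1}x_t$ lies in that span. We may therefore project $w_t$ onto it and work in dimension $r$.

Let $a_t=\eta H_t^{-1}x_t$ when this vector has norm at most $\sqrt2\eta\mu_t$, and let $a_t=0$ otherwise. By (4), the second case does not occur on the event of Lemma 2. Lemma 4, with $V=\operatorname{tr}X_T/\tau$, $L=\sqrt2\eta\Lambda$ and failure probability $\delta/2$, yields
$$\sum_tw_t^\top Z_tw_t\le\epsilon D^2\operatorname{tr}X_T^{1/2}+Cr^{1/4}\sqrt{D^3\eta\Lambda\operatorname{tr}X_T/\tau}.\tag{6}$$
Here we used the assumption on $\tau$ and $\sqrt{\operatorname{tr}X_T}\le\operatorname{tr}X_T^{1/2}$. Lemma 1 with (4), (5) and (6) gives the first claim.

For the second claim, consider predictable matrices with $\|A_t\|_F\le a$. Iterating the moment bound and applying Chernoff's inequality gives
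$$\Pr\Big(\Big|\sum_t\langle A_t,Z_t\rangle\Big|>2a\sqrt{Vy}\Big)\le2e^{-y}.\tag{7}$$
The matrices $A_t=w_tw_t^\top\mathbf 1\{\|w_t\|\le D\}$ are now predictable. Taking $a=D^2$ and $y=\log(4/\delta)$ gives (6) without its last term. ∎

### A.3 Proof of Theorem 2

Apply Lemma 2 with $\alpha=\sigma^2$ and $\epsilon=1/2$. Put $U=\operatorname{tr}X_T$. We may assume $U,D>0$.

Let $m=\lceil\eta\Lambda/D\rceil$. For $0\le t\le T$, let $\pi(t)$ be the first index $p\ge0$ with
$$\lfloor m\operatorname{tr}X_p/U\rfloor=\lfloor m\operatorname{tr}X_t/U\rfloor.$$
Write $H_t=H_{\pi(t)}+E_t$. Then $E_0=E_T=0$, and (3) gives $\|E_t\|\le2\sqrt{U/m}$.

The sequence $H_{\pi(t)}$ has at most $m$ jumps, which are increments of $H$ over disjoint intervals. By (3) and Cauchy–Schwarz, their norms sum to at most $2\sqrt{mU}$. Summing the terms in $E_t$ by parts and using (4),
$$\begin{aligned}\sum_tw_t^\top(H_t-H_{t-1})w_t&\le2D^2\sqrt{mU}+2D\sum_{t<T}\|E_t\|\,\|w_{t+1}-w_t\|\\&\le2D^2\sqrt{mU}+4\sqrt2\,D\eta\Lambda\sqrt{U/m}\\&\le2D^2\sqrt U+8\sqrt{D^3\eta\Lambda U}.\end{aligned}$$
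Lemma 1 and (4) finish the proof. ∎

### A.4 Proof of Theorem 3

**The data.** Work in $\mathbb R^r$. A *sweep* consists of $2r$ rounds presenting the vectors of (F5), so it adds $2I$ to $X_t$. Let $K\ge4$ be an integer constant to be fixed below. The constant $C_0$ is chosen after $K$. Put
$$s=\sqrt{T/r},\quad\rho=\frac{\kappa\eta\sqrt r}{4s},\quad k=\Big\lfloor\frac D{2\rho}\Big\rfloor,\quad n=Krk,\quad m=r\Big\lfloor\frac T{8rn}\Big\rfloor .$$
For large $C_0$, the assumptions on $\eta/D$ give
$$D/4\le k\rho\le D/2,\qquad n\asymp KD\sqrt T/\eta,\qquad T/16\le mn\le T/8,$$
and they make $m$ larger than any given constant.

The data begin with $\lceil T/(4r)\rceil$ sweeps. Then come $m$ blocks, and all remaining data are zero. A block consists of $k$ sweeps, a *hold* of $n$ copies of one standard basis vector, and $k$ further sweeps. The holds cycle through the standard basis.

After the initial sweeps, $s^2I/2\preceq X_t\preceq s^2I$. During the $j$-th initial sweep $\mu_t\le C/\sqrt j$, and afterwards $\mu_t\le\sqrt2/s$. Hence $\Lambda\le C\sqrt{rT}$.

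We work on the event of Lemma 2 with $\alpha=0$, $\epsilon=1/3$ and $\delta=0.01$. After the initial sweeps,
$$\tfrac13s^2I\preceq W_t\preceq\tfrac43s^2I,\qquad\tfrac12sI\preceq H_t\preceq3sI.\tag{8}$$

**Steering.** Consider a sweep inside a block, occupying rounds $p+1,\dots,p+2r$. Let $\Gamma$ have columns $H_{p+i}^{-1}y_i$. By (3) and (8),
$$\|H_{p+i}^{-1}-H_p^{-1}\|\le12\sqrt r/s^2.$$
Since $s\ge\sqrt{C_0}\,r$, we obtain $\|\Gamma\|\le3/s$. For every unit $u$, we also obtain
$$\|\Gamma^\top u\|_1\ge\frac{\kappa\sqrt r}{3s}-\frac{24r^{3/2}}{s^2}\ge\frac\rho\eta .$$
The left side is the support function of $\Gamma[-1,1]^{2r}$. So slopes $\ell_t\in[-1,1]$ can displace the iterate by any vector of length $\rho$ in one sweep. During that sweep, the iterate stays within $3\eta\sqrt{2r}/s\le D/2$ of its starting point.

**The gain from a hold.** Consider a hold on the vector $e$, occupying rounds $p+1,\dots,q$. The vector $\zeta=\sum_{t=p+1}^q\mathbf r_t$ has law $\mathcal N(0,nI/\tau)$ and is independent of $\mathcal F_p$. Let $P$ project onto the column space of $S_p$, which almost surely has dimension $r$. Call the block *favorable* if
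$$\langle S_p^\top\zeta,e\rangle\ge0,\qquad\|\zeta\|^2\ge\frac n{100},\qquad\|P\zeta\|^2\ge\frac{nr}{100\tau}.$$
Chernoff's bound gives $\Pr(\chi_j^2<j/100)<1/6$ for all $j\ge1$. By the symmetry $\zeta\mapsto-\zeta$, a block is favorable with conditional probability at least $1/3$ given $\mathcal F_p$. By Azuma's inequality, at least $m/4$ blocks are favorable with probability at least $0.99$.

Put $z=S_p^\top\zeta+\frac12\|\zeta\|^2e$, so that $W_q-W_p=ze^\top+ez^\top$. In a favorable block,
$$\lambda_{\max}(W_q-W_p)=\|W_q-W_p\|=\|z\|+\langle z,e\rangle\ge\tfrac s2\|P\zeta\|+\tfrac12\|\zeta\|^2 .$$
Let $\Delta=H_q-H_p$ and $s_0=\sqrt3s/2$. By (8), both $|S_p|$ and $|S_q|$ are within $s_0/3$ of $s_0I$. Since $W_q-W_p=|S_q|\Delta+\Delta|S_p|$,
$$\|W_q-W_p-2s_0\Delta\|\le\tfrac23s_0\|\Delta\|\le\tfrac12\|W_q-W_p\|.$$
The second inequality follows from the first by the triangle inequality. Therefore
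$$\lambda_{\max}(\Delta)\ge\frac{\|W_q-W_p\|}{4s_0}\ge c\big(\sqrt{nr/\tau}+n/s\big).\tag{9}$$

**The losses.** In a favorable block, let $u$ be a top unit eigenvector of $\Delta$. Steer from $0$ to $k\rho u$ in $k$ equal steps, use zero losses during the hold, and steer back to $0$. Use zero losses everywhere else. Then $\|w_t\|\le D$ and $w_1=w_{T+1}=0$.

Put
$$\Theta=D^2m\big(\sqrt{nr/\tau}+n/s\big).$$
By (9), the holds contribute at least $c\Theta$ to $\sum_tw_t^\top(H_t-H_{t-1})w_t$.

The sweeps inside blocks occupy $N=4rkm=4mn/K$ rounds. By Lemma 3 and (8), $\|B_t\|\le1/s$ there. Their drift thus contributes at most $4\Theta/K$ in absolute value.

For their noise, apply Lemma 4 with $Z_t$ and $a_t$ set to zero in all other rounds. In the sweep rounds take $a_t=\eta H_t^{-1}x_t$, replaced by zero if its norm exceeds $2\eta/s$. Then
$$V=N/\tau,\qquad L=2\eta N/s\le CDm\sqrt r.$$
With probability at least $0.99$, the noise contributes at most
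$$CD^2\sqrt{Nrm/\tau}\le C\Theta/\sqrt K$$
in absolute value. None of these constants depends on $K$. Fixing $K$ large, we get
$$\sum_tw_t^\top(H_t-H_{t-1})w_t\ge c\Theta\ge cD^2\Big(T^{3/4}\sqrt{\frac{r\eta}{D\tau}}+\sqrt{rT}\Big).\tag{10}$$

Finally, the slope vector of each steering sweep has norm at least $\rho/(\eta\|\Gamma\|)\ge\kappa\sqrt r/12$. There are at least $mk/2$ such sweeps, so (8) gives
$$\sum_t\ell_t^2\,x_t^\top H_t^{-1}x_t\ge c\,mkr/s\ge c\sqrt{rT}.\tag{11}$$
The equality case of Lemma 1, with (10) and (11), proves the theorem. ∎

### A.5 Proof of Theorem 4

By scaling, take $\eta=D=1$. The condition on $\tau$ makes $T$ large. Put $h_t=\|S_t\|$, so that $|h_t-h_{t-1}|\le2$. By Doob's inequality, $\max_th_t\le100\sqrt T$ except with probability $1/2500$. On this event, any path from $0$ with steps at most $1/(101\sqrt T)$ is produced by some admissible linear losses.

Let $n=\lceil100\sqrt T\rceil$ and $m=\lfloor(T-n-1)/(4n)\rfloor$. Starting at round $n+1$, place $m$ adjacent tent functions $\psi_k$ of height $1$ and base $4n$. Define
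$$Y_k=\sum_t\psi_k(t)(h_t^2-h_{t-1}^2),\qquad Y=\sum_k|Y_k|.$$
Choose $w_t\ge0$ by
$$w_t^2=\frac14\min\Big\{1,\frac{t-1}n\Big\}^2+\frac{h_t+h_{t-1}}{1600\sqrt T}\sum_k\operatorname{sign}(Y_k)\psi_k(t),$$
and set $w_{T+1}=w_T$.

The second summand has size at most $1/8$ and increments at most $1/(320\sqrt T)$. It vanishes until the first summand reaches $1/4$. Hence the path lies in $[0,1]$ and obeys the step limit. Applying Lemma 1 and summing the first summand by parts gives
$$2R(T)\ge\frac Y{1600\sqrt T}-126\sqrt T.\tag{12}$$

It remains to bound $Y$ from below. We have
$$h_t^2-h_{t-1}^2=\|\mathbf r_t\|^2+2\sum_{i<t}\langle\mathbf r_i,\mathbf r_t\rangle x_ix_t.$$
With $I_k=\{t:\psi_k(t)\ge1/2\}$, orthogonality of the products $x_ix_t$ gives
$$\mathbb EY_k^2\ge\sum_{t\in I_k}\sum_{i<t}\langle\mathbf r_i,\mathbf r_t\rangle^2 .$$
Let $J$ be the union of the $I_k$ over the $\lceil m/2\rceil$ indices with smallest $\mathbb EY_k^2$. Then $|J|\ge mn\ge T/8$, and
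$$\sum_{i,t\in J}\langle\mathbf r_i,\mathbf r_t\rangle^2=\Big\|\sum_{t\in J}\mathbf r_t\mathbf r_t^\top\Big\|_F^2\ge\frac1\tau\Big(\sum_{t\in J}\|\mathbf r_t\|^2\Big)^2\ge\frac{|J|^2}{16\tau}.$$
The diagonal terms total at most $16T$. So the largest of these $\lceil m/2\rceil$ second moments is at least $cT^2/(m\tau)$, and the same holds for all remaining indices.

By (F6), $\mathbb EY\ge cT\sqrt{m/\tau}$ and $(\mathbb EY^2)^{1/2}\le9\,\mathbb EY$. The Paley–Zygmund inequality gives $Y\ge\mathbb EY/2$ with probability at least $1/324$. Since $m\asymp\sqrt T$ and $1/324-1/2500>1/400$, the theorem follows from (12). ∎

### A.6 Proof of Theorem 5

Constants in this proof may depend on the fixed parameters.

**The exact matrix.** Partial sums of $e^{2it}$ are bounded, so $X_t=\frac t2I+O(1)$. With $h_t=\sigma+\sqrt{t/2}$, the exact inverse preconditioner is $h_t^{-1}I+O(t^{-3/2})$. Since $\langle g_t,w_t\rangle=f_t(\beta_t)\ge0$,
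$$\|w_{t+1}\|^2\le(1+Ct^{-3/2})\|w_t\|^2-2\eta f_t(\beta_t)/h_t+C/t .$$
This gives $\|w_t\|^2=O(\log t)$. Summing then gives $\sum_{t\le T}f_t(\beta_t)/h_t=O(\log T)$, which proves the first claim.

**The limiting preconditioner.** By the functional central limit theorem, $A^N(u)=H_{\lfloor uN\rfloor}/\sqrt N$ converges in law on $[1,2]$ to $A(u)=|\mathcal B(u)|$. Here $\mathcal B$ is a $\tau\times2$ matrix of independent Brownian motions with variance $u/(2\tau)$.

Fix a small $\epsilon>0$. Since $\mathcal B(1)$ has rank two almost surely, there are $h\in(0,1)$ and $M$ such that, with probability at least $1-\epsilon$,
$$M^{-1}I\prec A(u)\prec MI\quad\text{on }[1,1+h].\tag{13}$$

The map $S\mapsto|S|$ is a smooth submersion on matrices of rank two. Thus $\phi=\log(A_{22}/A_{11})$ is a smooth function of $\mathcal B$ with nonzero gradient. By Itô's formula, it has positive quadratic variation on the event (13).

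Let $u_j=1+jh/m$. Because $\phi$ is continuous, $\sum_{j<m}|\phi(u_{j+1})-\phi(u_j)|\to\infty$ in probability on that event as $m\to\infty$. Using $\max\{a,b\}=(a+b+|a-b|)/2$, we can fix $m$ so that, with a further failure probability at most $\epsilon$,
$$\sum_{j<m}\max_{i\in\{1,2\}}\log\frac{A_{ii}(u_{j+1})}{A_{ii}(u_j)}>1+\log(16M^2).\tag{14}$$
Next fix $\theta\le1/(mC_M)$ small enough for Lemma 5. By continuity, we can fix $\gamma<h/m$ so that, with a further failure probability at most $\epsilon$,
$$\max_{j<m}\ \sup_{u_j\le u\le u_j+\gamma}\|A(u)-A(u_j)\|<\theta.\tag{15}$$

**One epoch.** For $N=2^k$, call the epoch $[N,2N)$ *good* if $A^N$ satisfies (13)–(15) and $N$ is large enough for Lemma 5. The conditions on the path are open. Hence each sufficiently late epoch is good with probability at least $1-4\epsilon$.

In a good epoch, apply Lemma 5 at each time $\lfloor u_jN\rfloor$, $j<m$, with the matrix $A^N(u_j)$. Turn $w$ onto the coordinate axis that attains the $j$-th maximum in (14). Use zero weights between turns.

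The turns lower the logarithm of the energy $w^\top A^N(u_j)w$ by at most $1$ in total. By (14), this energy grows by a factor of at least $16M^2$ from $j=0$ to $j=m$. Each turn also changes $\|w\|$ by at most a constant factor.

Hence there are $b',C'>0$ such that this procedure is feasible whenever $0<\|w_N\|\le b'\sqrt N$, and then
$$4\|w_N\|\le\|w_{2N}\|\le C'\|w_N\|,\qquad\sum_{N\le t<2N}f_t(\beta_t)\ge c'\|w_N\|^2\sqrt N.\tag{16}$$

**All epochs.** Use the procedure in each good epoch with $\|w_N\|\le b'\sqrt N$, and use zero weights in all other epochs. By Markov's inequality and Fatou's lemma, with probability at least $1-8\epsilon$ there are infinitely many $k$ for which at least half of the first $k$ epochs are good. We work on this event.

Put $\rho_k=\|w_{2^k}\|/2^{k/2}$. If $\rho_k>b'$, then $\rho_{k+1}=\rho_k/\sqrt2$. So $\rho_k\le b'$ infinitely often.

If $\rho_k\le b'$ held for all large $k$, every late good epoch would multiply $\|w\|$ by at least $4$. This would give $\|w_{2^k}\|\ge c\,2^k$ along a subsequence, a contradiction.

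Thus $\rho_k\le b'<\rho_{k+1}$ infinitely often. Each such epoch uses the procedure and starts with $\|w_N\|\ge b'\sqrt{2N}/C'$. By (16), its loss is at least a fixed multiple of $N^{3/2}$. All losses are nonnegative and vanish at $\beta^*$, so both limits superior are positive. Letting $\epsilon\to0$ finishes the proof. ∎

### A.7 Proofs of Lemmas 2 and 3

**Lemma 2.** The rows of $\sqrt\tau S_t(\alpha I+X_t)^{-1/2}$ are independent Gaussian vectors. Their covariance has norm at most $1$ and trace at most $r_\alpha$. So (F4) and a union bound give (2).

When its denominator is nonzero, the ratio $\|S_q-S_p\|_F^2/\operatorname{tr}(X_q-X_p)$ is a convex combination of $\chi^2_\tau/\tau$ variables. By the inequalities of Jensen and Chernoff, it exceeds $2$ with probability at most $(2/e)^{\tau/2}$. A union bound and (F1) give (3).

By (2),
$$H_t^2\succeq\sigma^2I+W_t\succeq(1-\epsilon)(\sigma^2I+X_t).$$
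This proves the first part of (4). The second follows from operator monotonicity of the square root and the bound $\sum_tx_t^\top X_t^{-1/2}x_t\le2\operatorname{tr}X_T^{1/2}$ of [5, Lemma 10]. ∎

**Lemma 3.** By (F1), the function
$$\xi\mapsto\langle A,|S_{t-1}+\xi x_t^\top/\sqrt\tau|\rangle$$
is $\sqrt{2/\tau}\,\|A\|_F\|x_t\|$-Lipschitz. So (F2) gives the moment bound.

Let $\bar B_t=(W_{t-1}+x_tx_t^\top)^{1/2}-W_{t-1}^{1/2}\succeq0$. Since $\mathbb E_{t-1}W_t=W_{t-1}+x_tx_t^\top$, operator concavity of the square root gives $B_t\preceq\bar B_t$. Convexity of the nuclear norm gives $\operatorname{tr}B_t\ge0$.

Thus $B_t=\bar B_t-(\bar B_t-B_t)$ is a difference of two positive semidefinite matrices, each of trace at most $\operatorname{tr}\bar B_t$. Hence $\|B_t\|\le\operatorname{tr}\bar B_t$, and this trace equals the stated integral. ∎

### A.8 Proof of Lemma 4

First fix $D$, and rescale so that $D=1$.

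**A predictable cover.** For $0<\rho\le1$, we build a finite family of predictable processes with values in the unit ball. For every outcome and every allowed sequence $w$, some member is within $8\rho$ of $w_t$ for all $t$. The logarithm of the size of the family is at most
$$C\big(r+\sqrt r\,L/\rho\big)\log(3/\rho).\tag{17}$$

Give round $t$ the position $p_t=\sum_{i<t}L_i$. Put $b=\sqrt r\rho$ and $J=\lceil\log_2\sqrt r\rceil$. The cells of level $j$ are the intervals $[kb2^{-j},(k+1)b2^{-j})$. Let $\pi_j(t)$ be the first round whose position lies in the same level-$j$ cell as $p_t$. Then $\|w_t-w_{\pi_J(t)}\|\le\rho$, and
$$w_{\pi_J(t)}=w_{\pi_0(t)}+\sum_{j=1}^J\big(w_{\pi_j(t)}-w_{\pi_{j-1}(t)}\big).$$

For each cell of level $0$, approximate $w_{\pi_0(t)}$ in a fixed $\rho$-net of the unit ball. This net has at most $(3/\rho)^r$ points.

The $j$-th increment depends on $t$ only through its level-$j$ cell. It belongs to the set
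$$\mathcal Z=\sum_{\pi_{j-1}(t)\le i<\pi_j(t)}[-1,1]\,a_i,$$
which is determined by $\mathcal F_{t-1}$. For an independent standard Gaussian vector $\xi$,
$$\mathbb E_\xi\sup_{z\in\mathcal Z}\langle\xi,z\rangle\le\sum_i\|a_i\|\le b2^{1-j}.$$
By (F3), every $\rho2^{-j/4}$-separated subset of $\mathcal Z$ has at most $\exp(Cr2^{-3j/2})$ points. Select a net at this scale greedily from a fixed dense sequence of coefficient vectors, which makes the selection measurable. Pad it by repetition to a deterministic size.

A member of the family is specified by one net index for each occupied cell of each level. Its value at time $t$ is the sum of the corresponding net points, projected onto the unit ball. This value is predictable.

The best choice of indices has error at most $2\rho+\rho\sum_{j\ge1}2^{-j/4}\le8\rho$. Level $j$ has at most $1+2^jL/b$ occupied cells. Summing the logarithms of the net sizes proves (17).

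**Chaining.** Let $\mathcal N_k$ be the family for $\rho=2^{-k}$, $k\ge1$, and let $\mathcal N_0=\{0\}$. For $u\in\mathcal N_k$ and $u'\in\mathcal N_{k-1}$, the matrices
$$A_t=(u_tu_t^\top-u_t'u_t'^\top)\,\mathbf 1\{\|u_t-u_t'\|\le24\cdot2^{-k}\}$$
are predictable and satisfy $\|A_t\|_F\le48\cdot2^{-k}$. Inequality (7) uses only the moment assumption, so we may apply it with
$$y_k=\log(|\mathcal N_k||\mathcal N_{k-1}|)+k+\log(2/\delta).$$
With probability at least $1-\delta$, the resulting bounds hold for all $k$ and all pairs.

For consecutive approximations of an allowed sequence $w$, all the indicators equal one. Telescoping over $k$ and using (17),
$$\Big|\sum_tw_t^\top Z_tw_t\Big|\le C\sqrt V\sum_{k\ge1}2^{-k}\sqrt{y_k}\le C\sqrt V\Big(\sqrt{r+\log(2/\delta)}+r^{1/4}L^{1/2}\Big).$$
Undoing the scaling proves the bound for a fixed $D$.

**All radii.** Apply this bound at $D_i=2^{-i}L$, $i\ge0$, with failure probability $2^{-i-1}\delta$. The additional term is absorbed because $D_i^2\sqrt{i+1}\le D_i^{3/2}L^{1/2}$.

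For $D\le L$, round $D$ up to the nearest $D_i$. For $D>L$, multiply the sequence by $L/D$, which keeps it allowed, and use the bound at $D_0$. ∎

### A.9 Proof of Lemma 5

Put $A_t=H_t/\sqrt N$. For small $\theta$, its eigenvalues lie in $[1/(2M),2M]$. Let $u=w_t/\|w_t\|$, and let $u^\perp$ be its counterclockwise rotation by a right angle. Call round $t$ *usable* if
$$\theta/2<\langle x_t,u\rangle<\theta\qquad\text{and}\qquad\langle x_t,u^\perp\rangle<0 .$$
Give weight zero to all other rounds. Let $\nu=Q/N$, where $Q$ is a constant to be chosen. In a usable round take $\omega_t=\nu\|w_t\|\sqrt N/\eta$, so that
$$w_{t+1}=w_t-\nu\|w_t\|A_t^{-1}x_t .$$

Since $\|x_t+u^\perp\|\le2\theta$, we have $-\langle A_t^{-1}x_t,u^\perp\rangle\ge1/(4M)$ for small $\theta$. The step therefore turns $w_t$ counterclockwise by an angle of order $\nu$, with constants depending only on $M$. Also,
$$|\langle Aw_t,A_t^{-1}x_t\rangle|\le|\langle w_t,x_t\rangle|+2M\theta\|w_t\|\le(1+2M)\theta\|w_t\|.$$
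So the step changes $\log(w_t^\top Aw_t)$ by $O_M(\nu\theta+\nu^2)$.

Complete one full turn and continue to the prescribed direction, reducing the last weight to land on it exactly. This takes $\Theta_M(1/\nu)$ usable rounds. The total change in the logarithm is $O_M(\theta+\nu)$, which is at most $C_M\theta$ for large $N$. In particular, $\|w_t\|$ stays within a constant factor of $\|w\|$.

The usable directions form an arc of length at least $\theta/2$, and this arc stays fixed between usable rounds. Rotation by one radian is an irrational rotation, so the wait for the next usable round is bounded in terms of $\theta$ alone. Choosing $Q$ large therefore fits the procedure into $\lfloor\gamma N\rfloor$ rounds. Choosing $b$ small then ensures $\omega_t=Q\|w_t\|/(\eta\sqrt N)\le1$.

Each usable round except the last has loss at least $\nu\theta\|w_t\|^2\sqrt N/(2\eta)$. Summing over these rounds gives the lower bound on the total loss. ∎
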